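# The Memory–Accuracy Tradeoff for Streaming Sufficient Dimension Reduction without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{o(1)}$, how accurately a $d$-dimensional central subspace can be estimated in one pass over $n$ independent observations with $m\ge C\log n$ bits of memory. The predictor may have any bounded density on a cube. The ambient dimension and the slices are fixed, and the slice probabilities are $\beta$-Hölder, with $\beta>1$ known, and vary nondegenerately along the subspace. With $\bar m=\min(m,n)$, the minimax error is

$$\max\Big\{n^{-1/2},\ (n\bar m)^{-\beta/(2\beta+d)},\ (n^\beta\bar m)^{-1/(d+2)}\Big\}.$$

A state of logarithmic size therefore learns the subspace only at the nonparametric rate. When $d>2\beta$, the value of additional memory changes at $m=n^{2\beta/d}$. We attain the rate with a globally convergent tracker that also selects $d$, and we show that the same rate is the threshold for detecting a further weak, smooth direction. The lower bounds follow from a general inequality that lets moment-matching arguments account for limited memory.

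## 1 Introduction

**Preliminaries.** Sufficient dimension reduction looks for a matrix $B\in\mathbb R^{p\times d}$ such that

$$Y\perp\!\!\!\perp X\mid B^\top X .$$

The smallest such column space is the central subspace $\mathcal S_{Y|X}$. When observations arrive in a stream, it must be estimated from a summary much smaller than the data.

Kim, Park and Kim [11] do this with an online version of directional regression. Their state has $O(Hp^2)$ entries for $H$ slices, however long the stream, and their subspace estimator is root-$n$ consistent. Their aim is a method that works when the structure of the data is unknown. Their guarantee, however, assumes that the directional regression kernel spans the central subspace. This ordinarily requires $E(X\mid B^\top X)$ to be linear and $\operatorname{Var}(X\mid B^\top X)$ to be constant. We ask how much memory must replace these conditions.

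**Related work.** Inverse-moment methods [14, 3, 13] and their online versions [2, 11] restrict the predictor distribution. Forward and semiparametric methods [9, 19, 15] avoid the linearity condition but use the stored sample. For links with Lipschitz gradient, Dalalyan, Juditsky and Spokoiny [4] obtain the batch rate $n^{-1/2}+n^{-2/\max(3,d)}$ up to logarithms. Our tracker uses the structure-adaptive idea of [9, 4].

For batch variance estimation under rough designs, Aronow and Lopatto [1] and Dobriban et al. [6] correct differences of close pairs by local polynomials. We use that device. Our hard instances borrow random signs from Robins et al. [18]. They borrow product representations of Lagrange polynomials and a Poisson reweighting from [1]. These three papers place no limit on memory.

Memory lower bounds are known for nonparametric regression [17], for distribution testing [5], and for hidden directions in growing dimension [7, 16]. The closest is a result on streaming entropy estimation [20]. It compares discrete mixtures with the same one-observation law and obtains a bound of the same square-root form as Theorem 2. Our theorem lets the perturbation of a response depend on the whole configuration of nearby predictors. This is needed for the third term of the rate.

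**Challenges.** An algorithm must remove an unknown link along an unknown subspace while retaining only a few observations. A lower bound must compare two mixtures, neither of which is close to a product law, because a small memory can already learn a good deal about the design. Moreover, some cells are much more informative than others, and one must show that an algorithm cannot reserve its memory for them.

**Our contribution.** We construct a one-pass estimator from buffered, denominator-free contrasts. It needs no initial subspace and no knowledge of $d$. We then prove that, on a broad class of problems made of independent cells, an $m$-bit algorithm can use only about $m$ cells at a time.

**Main Theoretical Results.** Put $\bar m=\min(m,n)$ and

$$r_d(n,m)=\max\Big\{n^{-1/2},\ (n\bar m)^{-\beta/(2\beta+d)},\ (n^\beta\bar m)^{-1/(d+2)}\Big\}.\tag{1}$$

Consider fixed $p$ and $H$, bounded design densities, and nondegenerate $\beta$-Hölder slice probabilities. Section 3 shows that (1) is both the minimax estimation error and the detection threshold for a weak smooth direction. The estimation bounds match up to logarithms when $d\le2\beta$ or $m\le n^{2\beta/d}$, and up to $n^{o(1)}$ otherwise.

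## 2 Online Contrast Regression and Structural Dimension Selection

### 2.1 Online Estimation of Local Slopes

**Local problem.** The basic routine has $K$ buffers and reads $N$ observations $(U,V,W)$. Here $U\in[-p,p]^k$, $V\in[-p,p]^{p-k}$, $W\in[0,1]^H$ and $0\le k<p$. It estimates $\gamma$ in the approximate model $E(W\mid U,V)\approx g(U)+\gamma^\top V$.

Let $\ell=\lceil\beta\rceil-1$, and let $\pi$ list the $J$ monomials of degree at most $\ell$ in $k$ variables. If $N<4J+8$, the routine returns zero. Otherwise, for $k\ge1$, set

$$r=r_k(N,K),\qquad D=\Big\lfloor\min\Big\{r^{-1/\beta},\Big(\frac N{4J+8}\Big)^{1/k}\Big\}\Big\rfloor,\qquad D'=\lceil D^{-\beta}/r\rceil .$$

For $k=0$, set $r=N^{-1/2}$ and $D=D'=1$. Divide $[-p,p]^k$ into $D^k$ equal cubic cells, and each cell into $D'^k$ equal cubic subcells.

**Buffered contrasts.** Read the data in complete rounds of $(4J+8)D^k$ observations. In each round, choose $K_0=\min(K,D^k)$ cells uniformly without replacement and buffer the first $J+2$ observations in each. A cell is *accepted* if its buffer fills and the last two entries lie in the same subcell.

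For an accepted cell, let $\bar u_i\in[0,1]^k$ be the positions rescaled to that cell. Define

$$\mathcal D(w)=\det\begin{pmatrix}\pi(\bar u_1)^\top&w_1\\ \vdots&\vdots\\ \pi(\bar u_J)^\top&w_J\\ \pi(\bar u_{J+2})^\top-\pi(\bar u_{J+1})^\top&w_{J+2}-w_{J+1}\end{pmatrix},$$

applied coordinatewise to vectors. This contrast annihilates polynomials in $U$ of degree at most $\ell$. Over all accepted cells, accumulate

$$A=\sum\mathcal D(V)\mathcal D(V)^\top,\qquad A'=\sum\mathcal D(V)\mathcal D(W)^\top .$$

Return $\widehat\gamma=A^{-1}A'$, or zero if $A$ is singular. All stored real numbers are rounded to precision $n^{-3}$.

### 2.2 Streaming Estimation of the Central Subspace

**Subspace-tracking preliminaries.** Let $W$ be the vector of slice indicators of $Y$. Fix small constants $a$ and $\rho$, with $1/\rho$ an integer. Tile $[-1,1]^p$ by boxes $Q$ with side $\rho$ and centers $x_Q$. Split the stream into epochs of lengths $n_j=2^j$, $j\ge0$. An epoch starts from an orthogonal matrix $O=(O_1,O_2)$, where $O_1$ has $k$ columns and $\widehat P=O_1O_1^\top$. Initially $k=0$.

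**Subspace update.** In each box, run two copies of the local routine on its first $N=\lceil a\rho^pn_j\rceil$ observations in the epoch.

- The coarse copy uses no $U$ and $V=(X-x_Q)/\rho$. It returns $\widetilde\gamma_Q$.
- The refined copy uses $(U,V)=O^\top(X-x_Q)/\rho$. It returns $\widehat\gamma_Q$.

A box is *active* if it receives $N$ observations. Concatenating over active boxes, form

$$\widetilde\Gamma=\rho^{p/2-1}[\widetilde\gamma_Q]_Q,\qquad \widehat\Gamma=\widehat P\,\widetilde\Gamma+\rho^{p/2-1}[O_2\widehat\gamma_Q]_Q .$$

The new $O_1$ consists of the leading $\widehat d$ left singular vectors of $\widehat\Gamma$. Complete it to an orthogonal matrix and round that matrix to an $n^{-1}$-net of the orthogonal group. At time $t$, report the values $\widehat P_t$ and $\widehat d_t$ from the last completed epoch.

### 2.3 A Singular-Value Criterion for Order Determination

Let $\sigma=\sqrt{\kappa/(2L)}$, with $L,\kappa$ as in Section 3. Take $\widehat d$ to be the number of singular values of $\widetilde\Gamma$ above $\sigma/2$, capped at $p-1$.

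To look for a further direction of strength $\delta$, use the last completed epoch and declare such a direction when

$$\sigma_{\widehat d+1}(\widehat\Gamma)>c_*\delta.\tag{2}$$

The constants $a,\rho,c_*$ depend only on $p,H,\beta,L,\kappa$.

## 3 Large-Sample Theory under a Memory Constraint

**Overview.** We state the guarantee for the tracker, the general memory inequality, and the resulting rates for estimation and dimension selection. Appendix A contains the proofs.

**Notation and assumptions.** Fix $1\le d<p$, $\beta>1$, $L,\kappa>0$, and a partition of the response line into $H\ge2$ slices. Matrix norms are operator norms. The $C^\beta$ norm is the largest of the sup norms of the derivatives through order $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Let $\mathcal P_d$ be the class of laws satisfying the following conditions.

- **(A1)** $X\in[-1,1]^p$ has a density bounded by $L$.
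- **(A2)** $Y\perp\!\!\!\perp X\mid B^\top X$ with $B^\top B=I_d$, and $E(W\mid X=x)=f(x)=G(B^\top x)$ with $\|G\|_{C^\beta(\mathbb R^d)}\le L$.
- **(A3)** The matrix $\Sigma_f=E\{\nabla f(X)\nabla f(X)^\top\}$ has $\lambda_d(\Sigma_f)\ge\kappa$. Here $\nabla f$ is $p\times H$.

Then $P=BB^\top$ projects onto $\mathcal S_{Y|X}$.

An $m$-bit algorithm reads $n$ i.i.d. observations once and keeps a state in $\{0,1\}^m$. Its updates and output may be arbitrary measurable maps, depending on the time and on a free random seed. Define

$$\mathcal R(n,m)=\inf_{m\text{-bit algorithms}}\ \sup_{\mathcal P_d}\ \big(E\|\widehat P-P\|^2\big)^{1/2}.$$

Constants may depend on $p,H,\beta,L,\kappa$.

**Subspace tracking.**

**Theorem 1 (Global convergence of the tracker).** *There are constants $C_0,C$ with the following property. Let $n\ge2$, $m\ge C_0\log n$ and $K=\lfloor m/(C_0\log n)\rfloor$. The procedure of Section 2 uses at most $m$ bits, and for every law in $\mathcal P_d$ and every $t\le n$,*

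$$E\|\widehat P_t-P\|^2\le C\,r_d(t,K)^2,\qquad \mathbb P(\widehat d_t\ne d)\le C/t .$$

**Indistinguishability with limited memory.** A *cell experiment* has $N$ disjoint cells and $T$ unit time blocks. Each cell has a measure $\mu$ of mass at most one, a discrete hidden variable $\omega$, and a function $q_\omega$ with values in $[0,2]$. These may differ between cells, and the hidden variables are independent. Given them, design points arrive in the cells as independent Poisson processes with intensity $dt\,q_\omega(x)\mu(dx)$ on $[0,T]$.

Given all design points and hidden variables, the points receive independent labels in $\{\pm1\}$.

- Under $\mathbb P_0$, the label at $x$ has mean $F(x)$, where $F$ is fixed and $|F|\le1/2$.
- Under $\mathbb P_1$, if $x_1,\dots,x_k$ are the points of one cell in one block, the label at $x_i$ has mean $F(x_i)+\theta_i$. Here $\theta_i=\theta(x_i;\{x_l\}_{l\ne i},\omega)\in[-1/2,1/2]$.

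Put $\bar\theta(x,\omega)=E\,\theta(x;\mathcal N,\omega)$, where $\mathcal N$ is Poisson with intensity $q_\omega\mu$.

**Theorem 2 (Memory bound for cell experiments).** *Suppose that in every cell, for all $\omega$, $x$, $x_1$ and $k\ge1$,*

$$\int\sum_{i=1}^k\theta_i^2\,d\mu(x_2)\cdots d\mu(x_k)\le k\theta_*^2,\tag{B1}$$

$$E_\omega\{\bar\theta(x,\omega)q_\omega(x)\}=0.\tag{B2}$$

*Let an automaton with $2^m$ states, $m\ge1$, read the labelled points in time order. The laws of its final state under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance*

$$C\theta_*\sqrt{T\min(m,N)}\,\log^2(2N),$$

*where $C$ is an absolute constant.*

Condition (B2) says that a single observation has the same law in both experiments. Condition (B1) takes a supremum over only one point of a configuration and averages over the rest. An algorithm can choose which point to remember, but it cannot choose that point's later neighbors.

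**Minimax rate.**

**Theorem 3 (Memory–accuracy tradeoff).** *There is $\kappa_0=\kappa_0(p,\beta)>0$ such that the following hold when $L\ge2$, $\kappa\le\kappa_0$ and $m\ge C_0\log n$.*

*(i) For every $\alpha>0$ and all sufficiently large $n$, uniformly in $m$,*

$$n^{-\alpha}r_d(n,m)\le\mathcal R(n,m)\le C\sqrt{\log n}\ r_d(n,m).$$

*(ii) If $d\le2\beta$ or $m\le n^{2\beta/d}$, then $\mathcal R(n,m)\ge c\,r_d(n,m)/\log^2n$ for large $n$. This remains true if the design density is required to be within a factor two of uniform.*

Together with Theorem 1, this shows that the root-$n$ rate is attainable exactly when $d\le2\beta$. In that case $Cn^{d/(2\beta)}\log n$ bits suffice, and order $n^{d/(2\beta)}/\log^8n$ bits are necessary.

**Dimension selection.** Let $\mathcal W_d(\delta)$ consist of the laws satisfying (A1) for which

$$E(W\mid X=x)=f(x)=f_0(x)+\delta f_1(x).$$

Here $f_0=G(B^\top\cdot)$ obeys the smoothness and eigenvalue bounds in (A2) and (A3), $\|f_1\|_{C^\beta(\mathbb R^p)}\le L$, and $\lambda_{d+1}(\Sigma_f)\ge\kappa\delta^2$. No $d$-dimensional reduction is sufficient for such a law.

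**Theorem 4 (Threshold for online order determination).**

*(i) There is $\delta_0>0$ such that, in the setting of Theorem 1 and for $0<\delta\le\delta_0$, the test (2) of $\mathcal P_d$ against $\mathcal W_d(\delta)$ has both error probabilities at most $C\,r_d(n,K)^2/\delta^2$.*

*(ii) In the setting of Theorem 3, let $\alpha>0$, let $n$ be sufficiently large, and let $0<\delta\le n^{-\alpha}r_d(n,m)$. The two worst-case error probabilities of every $m$-bit test sum to at least $1/2$.*

## 4 Numerical Values of the Rates

Table 1 evaluates (1) for $\beta=2$. The entries are theoretical exponents, not simulation results.

Table 1: The exponent $e$ in $\mathcal R(n,m)=n^{-e+o(1)}$.

| $d$ | $m\asymp\log n$ | $m=n^{1/4}$ | $m=n^{1/2}$ | $m=n^{3/4}$ | $m\ge n$ |
|---|---|---|---|---|---|
| 1 | 2/5 | 1/2 | 1/2 | 1/2 | 1/2 |
| 2 | 1/3 | 5/12 | 1/2 | 1/2 | 1/2 |
| 4 | 1/4 | 5/16 | 3/8 | 7/16 | 1/2 |
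| 8 | 1/6 | 5/24 | 1/4 | 11/40 | 3/10 |

At $d=4$, root-$n$ accuracy requires nearly as much memory as storing the stream. At $d=8$, the third term of (1) takes over at $m=n^{1/2}$. Beyond that point, cells contain only a bounded number of observations on average, and further gains come from unusually close pairs.

## 5 Discussion

**Conclusion and future work.** Online inverse-moment methods combine a small state with root-$n$ accuracy. Theorem 3 shows that no algorithm can keep both once the design is unrestricted, even when it is within a factor two of uniform. With polylogarithmic memory, the subspace is as hard to estimate as the link itself, up to logarithms.

The results concern one pass over an i.i.d. stream with fixed $p$ and $H$. The procedure uses $\beta,L,\kappa$, and its constants grow quickly with $p$. In the third regime, the lower bound loses $n^{o(1)}$ and uses densities that vanish on part of the cube. We have not proved it for densities bounded away from zero. Multiple passes and drifting designs are also left open.

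## A Detailed Theory and Proofs

### A.1 Assumptions and identification

Suppose $Y\perp\!\!\!\perp X\mid B'^\top X$ and $e\perp\operatorname{span}(B')$. On almost every line parallel to $e$, the function $f$ is almost everywhere constant where the design density is positive. Since $f$ is $C^1$, it follows that $e^\top\nabla f(X)=0$ almost surely. Hence $\operatorname{span}(B')$ contains the range of $\Sigma_f$. This shows that $\operatorname{span}(B)=\mathcal S_{Y|X}$ on $\mathcal P_d$, and that laws in $\mathcal W_d(\delta)$ need more than $d$ directions.

### A.2 Accuracy of the local slopes

**Lemma 5.** *Let the routine of Section 2.1 read $N\le n$ i.i.d. observations. Suppose $(U,V)$ has density at most $L'$ and*

$$E(W\mid U,V)=g(U)+\gamma^\top V+e(U,V),$$

*where $\|g\|_{C^\beta}\le L'$, $\|\gamma\|\le L'$ and $|e|\le\zeta$. Then $\|\widehat\gamma-\gamma\|\le C\zeta+\eta$ for a random variable $\eta\ge0$ with $E\min(\eta^2,1)\le Cr^2$. Here $C$ depends only on $p,H,\beta,L'$.*

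*Proof.* The claim is trivial for bounded $N$. Put $N_0=(4J+8)D^k$ and

$$N_*=\lfloor N/N_0\rfloor K_0D'^{-k},\qquad Z=A'-A\gamma .$$

We first check that $N_*\ge cr^{-2}$. This is clear for $k=0$. If the first term attains the minimum defining $D$, then $D'\le C$ and

$$N_*\ge c\min(N,NKr^{k/\beta})\ge cr^{-2}.$$

Otherwise $D^k\asymp N$ and $D'\le CN^{-\beta/k}/r$, so

$$N_*\ge c\min(K,N)N^\beta r^k\ge cr^{-2}.$$

*Variance.* A subcell has probability at most $C(DD')^{-k}$. By a union bound over pairs, a selected cell is accepted with probability at most $CD'^{-k}$.

In one round, write an entry of $A$ or $Z$ as $\sum_ca_c\xi_c$, where $a_c$ indicates that cell $c$ is selected and fills. The $\xi_c$ are bounded and vanish unless the last two points share a subcell. They may be taken independent of each other and of $(a_c)$. Multinomial counts and indicators of sampling without replacement are negatively associated [10], so the $a_c$ have nonpositive covariances. Treating the positive and negative parts of $\xi_c$ separately bounds the variance by $CK_0D'^{-k}$. Rounds are independent, so every entry of $A$ and $Z$ has variance at most $CN_*$.

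*Bias.* Subtract from $g$ its Taylor polynomial in the cell. In rescaled coordinates, the remainder and its gradient are $O(D^{-\beta})$. The last two points are within $C/D'$ of each other, so

$$|\mathcal D(g)|\le CD^{-\beta}/D'\le Cr .$$

For $k=0$ this term vanishes. Also $|\mathcal D(e)|\le C\zeta$. Therefore $\|EZ\|\le CN_*(\zeta+r)$.

*Information.* Cells of probability at least $D^{-k}/2$ carry half the mass, so they form a fixed positive fraction of all cells. By Chebyshev's inequality, such a cell receives $J+2$ points in a round with probability at least $1/3$. Within it, $(\bar u,V)$ has density at most $C$.

Let $\Pi$ have rows $\pi(\bar u_1)^\top,\dots,\pi(\bar u_J)^\top$. Its determinant is a nonzero polynomial, so $|\det\Pi|\ge c$ with probability at least $1/2$. Independently, with probability at least $D'^{-k}/4$, the last two points share a subcell of conditional mass at least $D'^{-k}/2$. In coordinates rescaled to that subcell, the last point again has density at most $C$.

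For a unit vector $w$, the quantity $w^\top\mathcal D(V)$ equals $(\det\Pi)\,w^\top V_{J+2}$ plus a term free of $V_{J+2}$. By Fubini's theorem, it exceeds a constant in absolute value with conditional probability at least $1/2$. Thus $EA\succeq cN_*I$.

*Conclusion.* With probability at least $1-C/N_*$ we have $A\succeq cN_*I/2$, and then

$$\|\widehat\gamma-\gamma\|\le C(\zeta+r)+C\|Z-EZ\|/N_* .$$

Rounding changes $A$ and $Z$ by $O(n^{-2})$, which is absorbed in their fluctuations. □

### A.3 Convergence of the tracker and the dimension test

We prove Theorems 1 and 4(i) together. Write $f=f_0+\delta f_1$, with $\delta=0$ on $\mathcal P_d$, and put $\beta_1=\min(\beta-1,1)$. We choose $a$ first, and then $\rho$ and $\delta_0$. Only constants written $C_\rho$ may depend on $\rho$.

**Active boxes.** Outside an event of probability $C_\rho/n_j$, every box of mass at least $4a\rho^p$ is active, and no box of mass below $a\rho^p/2$ is. Condition on the past and on the box labels of the epoch, and assume this holds. Active boxes then supply i.i.d. observations with rescaled density at most $2L/a$. Inactive boxes have total mass $O(a)$.

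Let $\Gamma=\rho^{p/2}[\nabla f(x_Q)]_Q$, over active boxes. For a unit vector $e$, the sup norm and the $\beta_1$-Hölder constant of $e^\top\nabla f$ are at most $C(|Pe|+\delta)$. Since each box has mass at most $L\rho^p$,

$$L|\Gamma^\top e|^2\ge e^\top\Sigma_fe-C(a+\rho^{\beta_1})(|Pe|+\delta)^2,\tag{3}$$

with $C$ independent of $a$. For small $a,\rho,\delta_0$, it follows that $\sigma_d(\Gamma)\ge\sigma$. Also $\|(I-P)\Gamma\|\le C\delta<\sigma/4$.

**One epoch.** Let $\vartheta=\|\widehat P-P\|$ at the start of the epoch. In box $Q$, take

$$g(u)=f(x_Q+\rho O_1u),\qquad \gamma=\rho\,O_2^\top\nabla f(x_Q).$$

Since $\|O_2^\top P\|\le\vartheta$, integrating the gradient along $O_2v$ shows that Lemma 5 applies with $\zeta=C\rho^{1+\beta_1}(\vartheta+\delta)$. For the coarse copy it applies with $\zeta=C\rho^{1+\beta_1}$. There are $(2/\rho)^p$ boxes, so

$$\begin{gathered}\widehat\Gamma-\Gamma=\widehat P(\widetilde\Gamma-\Gamma)+\Xi,\\ \|\widetilde\Gamma-\Gamma\|\le C_1\rho^{\beta_1}+\widetilde\eta,\qquad \|\Xi\|\le C_1\rho^{\beta_1}(\vartheta+\delta)+\eta.\end{gathered}\tag{4}$$

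Here $E\min(\widetilde\eta^2,1)\le C_\rho/n_j$. If $k=d$, then also $E\min(\eta^2,1)\le C_\rho r_d(n_j,K)^2$.

For small $\rho$, the inequality $\widetilde\eta\le\rho^{\beta_1}$ implies $\widehat d=d$. Hence $\mathbb P(\widehat d\ne d)\le C_\rho/n_j$, whatever the past.

Call the epoch *good* if the active boxes are as above, $k=d$, and $\widetilde\eta,\eta\le\rho^{\beta_1}$. This fails with probability at most $C_\rho r_d(n_j,K)^2$. In a good epoch, $\sigma_d(\widehat\Gamma)\ge\sigma/2$. Since $\|(I-P)\widehat P\|\le\vartheta$,

$$\|(I-P)\widehat\Gamma\|\le C\rho^{\beta_1}\vartheta+C\delta+\eta.\tag{5}$$

The leading $d$ left singular vectors $\widehat U$ satisfy

$$\|\widehat U\widehat U^\top-P\|=\|(I-P)\widehat U\|\le\|(I-P)\widehat\Gamma\|/\sigma_d(\widehat\Gamma).$$

Including the rounding error, we get

$$\vartheta_{\rm new}\le C_2\rho^{\beta_1}\vartheta+C_2\delta+2\eta/\sigma+2/n .$$

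**Iteration.** Put $\vartheta'=(\vartheta-2C_2\delta)_+$, and let $e_j$ be its second moment after epoch $j$. If $C_2\rho^{\beta_1}\le1/2$, then

$$e_j\le3C_2^2\rho^{2\beta_1}e_{j-1}+C_\rho r_d(n_j,K)^2.$$

We have $r_d(n_{j-1},K)\le2^{\beta+1}r_d(n_j,K)$. Choose $\rho$ so that $3C_2^2\rho^{2\beta_1}4^{\beta+1}\le1/2$. Induction gives

$$e_j\le C_\rho r_d(n_j,K)^2.\tag{6}$$

The last epoch completed by time $t$ has $n_j\ge t/4$. The state consists of $O(K)$ numbers of $O(\log n)$ bits each. Taking $\delta=0$ proves Theorem 1. □

**The test.** Consider the last completed epoch and suppose it is good. On $\mathcal P_d$, inequality (5) gives $\sigma_{d+1}(\widehat\Gamma)\le\vartheta'+\eta$ for small $\rho$.

On $\mathcal W_d(\delta)$, let $e$ be a unit vector in a leading $(d+1)$-dimensional eigenspace of $\Sigma_f$. Then

$$(e^\top\Sigma_fe)^{1/2}\ge\max\{\sqrt\kappa\,\delta,\ \sqrt\kappa\,|Pe|-C\delta\}\ge c(|Pe|+\delta).$$

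For small $a$ and $\rho$, inequality (3) gives $|\Gamma^\top e|\ge c_3(|Pe|+\delta)$. By (4),

$$|(\widehat\Gamma-\Gamma)^\top e|\le C\rho^{\beta_1}(|Pe|+\delta+\vartheta)+\eta .$$

For small $\rho$, the minimax characterization of singular values now yields

$$\sigma_{d+1}(\widehat\Gamma)\ge c_3\delta/2-\vartheta'-\eta .$$

Take $c_*=c_3/4$. Markov's inequality and (6) prove Theorem 4(i). □

### A.4 Indistinguishability in cell experiments

Constants in this subsection are absolute.

**Lemma 6.** *Let $V_j$ be independent centered random elements of separable Hilbert spaces, with $\|V_j\|\le R$. If $M$ takes at most $2^m$ values, then $\sum_jE\|E(V_j\mid M)\|^2\le2R^2m$.*

*Proof.* By Pinsker's inequality, the $j$th term is at most $2R^2I(V_j;M)$. Independence gives $\sum_jI(V_j;M)\le m\log2$. □

The next lemma cuts a multilinear statistic at its last observation. A related decomposition for branching programs appears in [8].

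**Lemma 7.** *Let a finite automaton $M_t$ be driven by a Poisson process of finite intensity $dt\,\lambda(dz)$, with compensated measure $\widetilde{\mathcal N}$. Allow finitely many further transitions at deterministic times. For predictable square-integrable $A$,*

$$E\Big\{E\Big(\int_0^u\!\!\int A\,d\widetilde{\mathcal N}\ \Big|\ M_u\Big)\Big\}^2\le\int_0^u\!\!\int E\{E(A(t,z)\mid M_{t-})\}^2\,\lambda(dz)\,dt .$$

*Proof.* For a function $\varphi$, let $\Phi(t,b)$ be the expectation of $\varphi(M_u)$ starting from state $b$ at time $t$. Let $b\cdot z$ be the state reached from $b$ on reading $z$. The backward equation gives

$$\varphi(M_u)-E\varphi(M_u)=\int_0^u\!\!\int h\,d\widetilde{\mathcal N},\qquad h(t,z)=\Phi(t,M_{t-}\cdot z)-\Phi(t,M_{t-}).$$

By the isometry, the covariance of $\varphi(M_u)$ with $\iint A\,d\widetilde{\mathcal N}$ is $\iint E\{h\,E(A\mid M_{t-})\}$, and $\iint Eh^2\le E\varphi(M_u)^2$. Apply Cauchy–Schwarz, taking $\varphi(M_u)$ to be the conditional expectation in the statement. □

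*Proof of Theorem 2.*

**Step 1: Interpolation.** For $z=(x,y)$, put $\xi(z)=y/(1+yF(x))$. Then $|\xi|\le2$, and $\xi$ is centered given $x$ under $\mathbb P_0$. Given the hidden variables, the likelihood ratio for cell $j$ in block $i$ is

$$\mathcal L_{ji}=\prod_l\{1+\theta_l\xi(z_l)\}.$$

Let $\lambda_j$ be the conditional intensity of labelled points in cell $j$ under $\mathbb P_0$. Its mass $\Lambda_j$ is at most 2. For $k$ points, $|\mathcal L_{ji}-1|\le2^k\sum_l|\theta_l|$. Thus (B1) gives

$$\sup_{z_1}\int(\mathcal L_{ji}-1)^2\,d\lambda_j(z_2)\cdots d\lambda_j(z_k)\le C^k\theta_*^2.\tag{7}$$

Summing over Poisson counts gives $E_0(\mathcal L_{ji}-1)^2\le C\theta_*^2$. In the same way, (B1) gives $|\bar\theta|\le C\theta_*$.

Define $\mathbb P_s$ by switching each pair $(j,i)$ to the $\mathbb P_1$ labelling, independently with probability $s$. Let $S_i$ be the sum of $\mathcal L_{ji}-1$ over cells that are not switched in block $i$. Let $M_i$ be the state after that block. Differentiating the density $\prod_{j,i}(1-s+s\mathcal L_{ji})$ shows that, for $0\le\varphi\le1$,

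$$\frac d{ds}E_s\varphi(M_T)=\frac1{1-s}\sum_iE_s\{\varphi(M_T)S_i\}.$$

Let $\mathcal A$ comprise the hidden variables and the switches. Given $\mathcal A$, blocks are independent and $S_i$ is centered. The sequence $\varphi_i=E_s\{\varphi(M_T)\mid\mathcal A,M_i\}$ is a martingale, and

$$E_s\{\varphi(M_T)S_i\}=E_s\{(\varphi_i-\varphi_{i-1})S_i\}.$$

Cauchy–Schwarz now gives

$$\Big|\frac d{ds}E_s\varphi(M_T)\Big|\le\frac{(\sum_iv_i)^{1/2}}{1-s},\qquad v_i=E_s\{E_s(S_i\mid\mathcal A,M_{i-1},M_i)\}^2.\tag{8}$$

Conditional independence of the cells gives $v_i\le C(1-s)N\theta_*^2$. We next prove

$$v_i\le C\theta_*^2\,m\log^2(2N).\tag{9}$$

By Jensen's inequality, we may enlarge the conditioning separately for each part of $S_i$.

**Step 2: Isolated points.** If cell $j$ has exactly one point $z_j=(x_j,y_j)$ in block $i$, put

$$h_j=e^{\Lambda_j}\bar\theta(x_j,\omega_j),\qquad \psi_j'=h_j\,\xi(z_j).$$

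Otherwise put $\psi'_j=0$. Let $S'$ be the sum of $\psi_j'$ over unswitched cells.

Let $\mathcal G$ comprise the switches, the design points and times of block $i$, and the hidden variables of the cells switched in that block. Given $\mathcal G$, the remaining hidden variables are independent. In a cell with one point, the posterior is proportional to the prior times $e^{-\Lambda_j}q_{\omega_j}(x_j)$. By (B2), the vector $h=(h_j)$, indexed by unswitched one-point cells, has independent centered coordinates. They are bounded by $h_*=C\theta_*$.

Given $\mathcal G$, the labels in block $i$ are independent of $M_{i-1}$ and of all hidden variables. For a starting state $b$, let $M^b$ be the resulting end state. With $\xi=(\xi(z_j))_j$, define

$$w^b=E(\xi\mid\mathcal G,M^b),\qquad C_b=E(w^bw^{b\top}\mid\mathcal G).$$

Then $C_b\preceq4I$, and Lemma 6 gives $\operatorname{tr}C_b\le8m$. Moreover,

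$$E\{E(S'\mid\mathcal G,\mathcal A,M_{i-1},M_i)\}^2=E\,h^\top C_{M_{i-1}}h\le E\max_bh^\top C_bh .$$

Let $g$ be standard Gaussian and $\upsilon=1/(16h_*^2)$. Conditionally on $\mathcal G$, Hoeffding's lemma gives

$$Ee^{\upsilon h^\top C_bh}=Ee^{\sqrt{2\upsilon}\,h^\top C_b^{1/2}g}\le Ee^{g^\top C_bg/16}\le e^{\operatorname{tr}C_b/8}\le e^m .$$

Summing over the $2^m$ states and using Jensen's inequality, we obtain $E\max_bh^\top C_bh\le C\theta_*^2m$.

**Step 3: Interactions.** Condition on $\mathcal A$, on $M_{i-1}$, and on all data of the switched cells in block $i$. The remaining input is Poisson, and the automaton satisfies the hypotheses of Lemma 7. Shift the block to $[0,1]$.

Put $\psi_j=\mathcal L_{ji}-1-\psi_j'$. It vanishes on the empty configuration and satisfies (7) with a larger $C$. The Poisson chaos expansion [12] states that a square-integrable functional of a Poisson process $\mathcal N_j$ equals, in $L^2$,

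$$\psi_j=E\psi_j+\sum_{k\ge1}\mathcal I_{jk},\qquad \mathcal I_{jk}=\int_{t_1<\dots<t_k}f_{jk}(z_1,\dots,z_k)\prod_{l=1}^k\widetilde{\mathcal N}_j(dt_l,dz_l),$$

where

$$f_{jk}(z_1,\dots,z_k)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}E\,\psi_j\Big(\mathcal N_j+\sum_{l\in I}\delta_{z_l}\Big).$$

Averaging over labels gives $E\psi_j=0$. The first kernel of $\mathcal L_{ji}$ is $\bar\theta(x,\omega_j)\xi(z)$. So is that of $\psi'_j$, because the cell is otherwise empty with probability $e^{-\Lambda_j}$. Hence $f_{j1}=0$.

Next, Jensen's inequality bounds the square of the term indexed by $I$ by

$$\sum_{l\ge0}\frac1{l!}\int\psi_j(z_I,z'_1,\dots,z'_l)^2\,d\lambda_j^l .$$

Together with (7), this gives $\sup_{z_1}\|f_{jk}(z_1,\cdot)\|_{L^2(\lambda_j^{k-1})}\le C^k\theta_*$.

For $k\ge2$, define the independent centered Hilbert-valued variables

$$V_j(t)=\int_{[0,t)}\!\int f_{jk}(z,\cdot)\,\widetilde{\mathcal N}_j(dt',dz)\in L^2(\lambda_j^{k-1}).$$

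Apply Lemma 7 to the outermost integral of $\sum_j\mathcal I_{jk}$, and then $k-2$ more times within each cell. This yields

$$E\Big\{E\Big(\sum_j\mathcal I_{jk}\,\Big|\,M_1\Big)\Big\}^2\le\int_{0<t_2<\dots<t_k<1}\sum_jE\|E(V_j(t_2)\mid M_{t_2-})\|^2\,dt_2\cdots dt_k.\tag{10}$$

We have $\|V_j\|\le C^k\theta_*(\nu_j+2)$, where the number of points $\nu_j$ is Poisson with mean at most 2. Split $V_j$ according to whether $\nu_j\le C\log(2N)$, and center both parts. The large parts have total second moment at most $C^k\theta_*^2$. Lemma 6 applies to the bounded parts. Thus (10) is at most

$$C^k\theta_*^2\,m\log^2(2N)/(k-1)!\,.$$

The square roots are summable in $k$. With Step 2, this proves (9).

**Step 4: Integration.** By (8), the total variation distance is at most

$$C\theta_*\sqrt T\int_0^1\frac{\min\{\sqrt m\log(2N),\sqrt{(1-s)N}\}}{1-s}\,ds .$$

The integral is at most $2\sqrt N$. Splitting at $s=1-1/N$ also bounds it by $\sqrt m\log^2(2N)+2$. □

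### A.5 Lower bounds from random signs

**Common setup.** Let $Y$ take one value in each of two slices, coded $\pm1$. Write $u=(x_1,\dots,x_d)$ and $v=x_{d+1}$. Let $F_0(u)=c_0\sum_i\sin u_i$, with $c_0$ chosen so that $\|F_0\|_{C^\beta}\le1/8$. We use links $F$ satisfying $\|F-F_0\|_{C^\beta}\le1/8$ and $\|F-F_0\|_{C^1}\to0$, and design densities bounded by 2.

Under hypothesis $\mathsf H_0$, the mean of $Y$ is such a link evaluated at $u$. Under $\mathsf H_1$, it is $F(u)+\Delta(x)$, where

$$\Delta(x)=F(u+\delta ve_1)-F(u)\quad\text{for Theorem 3},\qquad \Delta(x)=\delta\sin v\quad\text{for Theorem 4}.$$

In both cases $|\Delta|\le\delta$.

The functions $\cos x_1,\dots,\cos x_{d+1}$ are analytic and linearly independent. Their Gram matrix is therefore bounded below, uniformly over densities bounded by 2. For suitable $\kappa_0$ and large $n$, the laws under $\mathsf H_0$ lie in $\mathcal P_d$. With the first choice of $\Delta$, those under $\mathsf H_1$ lie in $\mathcal P_d$, and the two central subspaces are at distance $\delta/\sqrt{1+\delta^2}$. With the second choice, they lie in $\mathcal W_d(\delta)$.

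It suffices to find priors under which the final states are within total variation distance $1/4+o(1)$. The two-point argument then gives estimation risk at least $c\delta$, and testing errors summing to at least $1/2$.

We may fix the random seed. We may also let observations arrive as a Poisson process whose conditional mean count is at least $2n$, and run the algorithm on the first $n$. Given the parameters, these are i.i.d. from the normalized intensity, and too few arrive with probability $O(1/n)$. Adding a counter turns the algorithm into an automaton with $O(m)$ bits.

**The parametric term.** Take the uniform design and $F=F_0$ under both hypotheses. The Kullback–Leibler divergence between the full samples is at most $Cn\delta^2$. Hence every $\delta\le cn^{-1/2}$ is admissible.

**The second term.** Suppose $m\le n^{2\beta/d}$. Put

$$b=(nm)^{-1/(2\beta+d)},\qquad T=\lceil8nb^d\rceil,\qquad 0<\delta\le c_1b^\beta/\log^2n .$$

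Note that $nb^d\ge1$. Choose a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$, and put $\chi_j=\chi(u/b-j)$. Let $\omega_j$ be independent fair signs, and let $a_0=2^{-d-2}$. Define $\Delta$ from $F_0$, and set

$$q_j=1+a_0\omega_j\chi_j\Delta/\delta .$$

Under both hypotheses, the design intensity on $[0,T]$ is $(4n/T)\prod_jq_j$ times the uniform law. The product lies in $[3/4,e^{1/4}]$, so the normalized density is within a factor two of uniform. The response means are

$$\mathsf H_1:\ F_0+\sum_j\chi_j^2\Delta,\qquad\qquad \mathsf H_0:\ F_0+\sum_j\frac\delta{a_0}\omega_j\chi_j .$$

The last sum has $C^\beta$ norm $O(\delta b^{-\beta})=o(1)$.

Pass from $\mathsf H_1$ to $\mathsf H_0$ in $2^d$ steps, replacing the terms in one residue class of $j$ modulo 2 at each step. Within a class, the cells $\{x:u/b-j\in(-1,1)^d\}$ are disjoint. Condition on the signs of the other classes and absorb their contributions into $\mu$ and $F$. Each cell then has $\mu$-mass at most one. Cover the rest of the cube by $O(b^{-d})$ further cells with $q=1$ and $\theta=0$. This is a cell experiment with $N\le Cn$ and

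$$\theta=\frac\delta{a_0}\omega_j\chi_j-\chi_j^2\Delta .$$

Condition (B1) holds with $\theta_*=2\delta/a_0$. Condition (B2) holds because $E(\theta q_j)=\chi_j^2\Delta-\chi_j^2\Delta=0$. By Theorem 2, the total distance is at most

$$C\delta\sqrt{nb^dm}\,\log^2n\le Cc_1 .$$

Choose $c_1$ so that this is at most $1/4$.

The third term of (1) is at most the second exactly when $\bar m\le n^{2\beta/d}$. If $d\le2\beta$ and $m\ge n$, then $r_d(n,m)=n^{-1/2}$. The two constructions therefore prove Theorem 3(ii), and Theorem 4(ii) in the same range.

### A.6 Lower bounds from matched moments

It remains to treat $d>2\beta$ and $m>n^{2\beta/d}$. In this range $r:=r_d(n,m)=(n^\beta\bar m)^{-1/(d+2)}$. The interpolation scheme below is modelled on [1]. We add a correction for one-point cells that makes (B2) hold exactly.

For a function of $(x_1,\dots,x_k)$, let $\|\cdot\|_\otimes$ be the infimum of $\sum|c|$ over its countable expansions $\sum c\,\phi_1(x_1)\cdots\phi_k(x_k)$ with real measurable $|\phi_i|\le1$. This norm is submultiplicative. Write $q^{\otimes k}=\prod_{i\le k}q(x_i)$.

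**Lemma 8.** *Let $\Psi_k$, $1\le k\le k_0$, be symmetric functions of $k$ variables with $\|\Psi_k\|_\otimes\le\epsilon$. There are signed weights $R(q)$ on countably many functions $q$ with values in $[1/2,3/2]$ such that*

$$\sum_q|R(q)|\le C_{k_0}\epsilon,\qquad \Psi_k=\sum_qR(q)\,q^{\otimes k}\quad\text{for all }1\le k\le k_0 .$$

*Proof.* By symmetrization, polarization and linearity, it suffices to treat $\Psi_k=\phi^{\otimes k}$ for one $k$, with $|\phi|\le1$ and all other $\Psi_l$ zero. Take $q=z+z'\phi$ with $|z-1|\le1/4$ and $|z'|\le1/4$. Then $q^{\otimes l}$ is a homogeneous polynomial of degree $l$ in $(z,z')$. Its coefficient of $z^0z'^k$ is $\phi^{\otimes k}$ if $l=k$, and zero otherwise. On polynomials of degree at most $k_0$, this coefficient is a fixed linear combination of values on a finite grid. □

**Scales and links.** Fix $\alpha_0\in(0,1)$. Constants may now depend on $\alpha_0$. Put

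$$k_0=\lceil2/\alpha_0\rceil,\qquad b=\frac1{2\lceil n^{(1+\alpha_0)/d}\rceil},\qquad \tau=rn^{\beta/d},\qquad 0<\delta\le b^\beta\tau n^{-\alpha_0}.$$

Then $1/n\le\tau\le1$ and $\bar mr^2\tau^d=1$. The upper limit for $\delta$ is of order $rn^{-\alpha_0(1+\beta/d)}$.

Tile $[-1,1]^d$ by $N=(2b)^{-d}$ cubes with side $4b$ and centers $u_j$. Cell $j$ is $\{x\in[-1,1]^p:|u-u_j|_\infty\le b\}$. Its measure $\mu$ is $4n/N$ times the uniform law on the cell. Take $T=1$ and intensity $q_j\mu$, with $1/2\le q_j\le3/2$. The normalized design density is at most $3\cdot2^{d-p}\le2$. Some cell contains more than $k_0$ points with probability $O(n^{1-\alpha_0k_0})=o(1)$.

Let $\pi$ now list the monomials of degree below $k_0$. Let $\chi$ be smooth, equal to one on $[-3/2,3/2]^d$, and supported in $(-2,2)^d$. For coefficient vectors $\gamma_j$ with entries in $[-1,1]$, put

$$F_\gamma(u)=F_0(u)+c_2b^\beta\sum_j\chi\Big(\frac{u-u_j}b\Big)\,\gamma_j^\top\pi\Big(\frac{u-u_j}b\Big).$$

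For small $c_2$, these links meet the requirements of Section A.5. Let $\Delta_\gamma$ be the corresponding $\Delta$. Since $\delta=o(b)$, its restriction to cell $j$ is an affine function of $\gamma_j$ alone.

We construct the priors independently in each cell and drop the index $j$. Let $E_\gamma$ denote expectation over uniform coefficients.

**Interpolating two or more points.** Let $2\le k\le k_0$, and let $\bar u_i\in[-1,1]^d$ be the rescaled $u$-coordinates of points $x_1,\dots,x_k$ in the cell. Define the Lagrange polynomials

$$\mathsf L_i(\bar u)=\prod_{l\ne i}\frac{\langle\bar u-\bar u_l,\bar u_i-\bar u_l\rangle}{|\bar u_i-\bar u_l|^2}.$$

Choose a smooth $\phi\ge0$ supported in $\{1/2\le|z|\le2\}$, with $\sum_{\varrho\in2^{\mathbb Z}}\phi(z/\varrho)=1$ for $z\ne0$. Put

$$s_i=\sum_{(\varrho_l):\ \prod_{l\ne i}\varrho_l\ge\tau}\ \prod_{l\ne i}\phi\Big(\frac{\bar u_i-\bar u_l}{\varrho_l}\Big)\in[0,1].$$

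We have $s_i=1$ whenever $\prod_{l\ne i}|\bar u_i-\bar u_l|\ge2^{k_0}\tau$. Therefore

$$1-s_i\le C\tau^{d-\alpha_0}\prod_{l\ne i}|\bar u_i-\bar u_l|^{-(d-\alpha_0)}.$$

These singularities are integrable, so for every $i$ and $x_1$,

$$\int(1-s_i)\,d\mu(x_2)\cdots d\mu(x_k)\le C\tau^{d-\alpha_0}.\tag{11}$$

Define the coefficient shift $w=w(x_1,\dots,x_k;\gamma)$ by

$$c_2b^\beta\,w^\top\pi=\sum_{i=1}^ks_i\,\Delta_\gamma(x_i)\,\mathsf L_i.\tag{12}$$

Only scales $c\tau\le\varrho_l\le C$ contribute, so there are $O(\log^{k_0}n)$ tuples of scales. Each coordinate of $z\mapsto\phi(z/\varrho)z/|z|^2$ is $\varrho^{-1}$ times a dilate of a fixed smooth compactly supported function. Its Fourier coefficients on a fixed large torus therefore have absolute sum $O(1/\varrho)$. Evaluated at $z=\bar u_i-\bar u_l$, it has $\otimes$-norm $O(1/\varrho)$.

It follows that $w$ is affine in $\gamma$, with symmetric coefficient functions of $\otimes$-norm at most

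$$C\delta b^{-\beta}\tau^{-1}\log^{k_0}n\le\epsilon_n:=Cn^{-\alpha_0}\log^{k_0}n\to0 .$$

For multi-indices $\iota$ with $1\le|\iota|\le k$, the function

$$\mathsf m_{\iota k}=E_\gamma\{(\gamma+w)^\iota-\gamma^\iota\}$$

thus satisfies $\|\mathsf m_{\iota k}\|_\otimes\le C\epsilon_n$.

**Correcting one-point cells.** Let $\nu$ be a nonzero finite discrete measure on functions $q$ with values in $[1/2,3/2]$. Put $\nu_k=\sum_q\nu(q)q^{\otimes k}$. For $k=1$, define $w$ and $\mathsf m_{\iota1}$ as above, using $\mathsf L_1=1$ and

$$s_1(x)=1+\frac1{\nu_1(x)}\sum_{k=2}^{k_0}\frac1{(k-1)!}\int\{1-s_1(x,x_2,\dots,x_k)\}\,\nu_k(x,x_2,\dots,x_k)\,d\mu^{k-1}.\tag{13}$$

By (11), $|s_1(x)-1|\le C\tau^{d-\alpha_0}$.

For $1\le|\iota|\le k_0$ and $1\le k\le k_0$, set $\Psi_{\iota k}(\nu)=\nu_k\mathsf m_{\iota k}$ if $|\iota|\le k$, and zero otherwise. Each $\Psi_{\iota k}$ is linear in $\nu$. For $k=1$, this holds because only first moments occur and the denominator in (13) cancels. For a unit point mass at $q$, its $\otimes$-norm is at most $C\epsilon_n$.

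**Construction of the priors.** Lemma 8 gives kernels $R_\iota(q,q')$ such that, for all $k\le k_0$,

$$\Psi_{\iota k}(\nu)=\sum_{q'}(\nu R_\iota)(q')\,q'^{\otimes k},\qquad \sum_{\iota,q'}|R_\iota(q,q')|\le C\epsilon_n .$$

Choose polynomials $h_\iota$ with $E_\gamma(\gamma^{\iota'}h_\iota)=\mathbf 1\{\iota=\iota'\}$ for $0\le|\iota'|\le k_0$. Let $A_0$ bound them on the coefficient cube, and put $R=A_0\sum_\iota|R_\iota|$. Let $\nu^0$ be the unit mass at the constant function 1. For large $n$, the series

$$\nu=\sum_{l\ge0}\nu^0R^l$$

defines a finite discrete measure with $\nu\ge\nu R$. Consequently

$$1+\sum_\iota\frac{(\nu R_\iota)(q)}{\nu(q)}\,h_\iota(\gamma)\tag{14}$$

is a probability density with respect to uniform $\gamma$.

Under both hypotheses, draw $q$ with probability proportional to $\nu(q)\exp(\int q\,d\mu)$. Under $\mathsf H_1$, draw $\gamma$ uniformly and independently, and use the mean $F_\gamma+\Delta_\gamma$. Under $\mathsf H_0$, draw $\gamma$ from (14) and use the mean $F_\gamma$.

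**Reduction to a cell experiment.** The design has the same law under both hypotheses. Given its points $x_1,\dots,x_k$ in a cell, the posterior of $q$ is proportional to $\nu(q)q^{\otimes k}$. Under $\mathsf H_0$, for $1\le|\iota|\le k\le k_0$,

$$E(\gamma^\iota\mid x_1,\dots,x_k)=E_\gamma\gamma^\iota+\frac{\Psi_{\iota k}(\nu)}{\nu_k}=E_\gamma(\gamma+w)^\iota .$$

The probability of any $k$ labels is a polynomial of degree at most $k$ in $\gamma$. The labels thus have the same conditional law as if $\gamma$ were uniform and their means were $F_{\gamma+w}$. By (12), the value of this function at $x_i$ is

$$(F_\gamma+\Delta_\gamma)(x_i)+\theta_i,\qquad \theta_i=(s_i-1)\Delta_\gamma(x_i).$$

Set $\theta_i=0$ for $k>k_0$, at a cost of $o(1)$ in total variation. Now condition on the uniform coefficients of all cells. The two hypotheses become the two laws of a cell experiment, with hidden variable $q$ and baseline mean $F_\gamma+\Delta_\gamma$.

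By (11) and (13), condition (B1) holds with $\theta_*^2=C\delta^2\tau^{d-\alpha_0}$. The exponential weight in the prior cancels the Poisson factor. Hence the left side of (B2) is proportional to

$$\Delta_\gamma(x)\sum_{k=1}^{k_0}\frac1{(k-1)!}\int\{s_1(x,x_2,\dots,x_k)-1\}\,\nu_k(x,x_2,\dots,x_k)\,d\mu^{k-1},$$

which is zero by (13).

Finally, $\min(Cm,N)\le Cn^{\alpha_0}\bar m$. The square of the bound in Theorem 2 is therefore at most

$$C\delta^2\tau^{d-\alpha_0}n^{\alpha_0}\bar m\log^4n\le C\,(\bar mr^2\tau^d)\,n^{-2\alpha_0\beta/d}\log^4n\to0 .$$

Every $\delta\le rn^{-2\alpha_0}$ is admissible for large $n$. Taking $\alpha_0<\alpha/2$ completes the lower bounds in Theorems 3(i) and 4(ii). The upper bound in Theorem 3(i) follows from Theorem 1, since $r_d(n,K)\le C\sqrt{\log n}\,r_d(n,m)$. □
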